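# Constant Simplicial Depth Characterizes Antipodal Symmetry on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth function for directional data can be constant, and one would like to know for which distributions this happens. For the angular simplicial depth, the answer has been known on the circle since 1992. On the sphere of $\mathbb R^3$, it was known only when the constant is assumed to be $1/8$. We prove that no other constant can occur: an arbitrary distribution has constant depth if and only if it is antipodally symmetric and gives no mass to great circles. The proof rests on a uniqueness theorem for a Radon transform whose weights are supplied by the distribution itself. We also determine exactly when two densities share both their arc distance depth and their angular simplicial depth. As an application, we settle in $\mathbb R^3$ a recent question on the degeneracy of the sample simplicial depth. For spheres of higher dimension, we obtain partial results.

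## 1 Introduction

Directional observations take their values in the unit sphere $\mathcal S^{q-1}$ of $\mathbb R^q$, the cases $q=2$ and $q=3$ being the most common. To order such data, Liu and Singh (1992) introduced the *angular simplicial depth* (ASD) and the *arc distance depth* (ADD). Pandolfo, Paindaveine and Porzio (2018) embedded the ADD in a class of distance-based depths. They noted that directional depths, unlike Euclidean ones, can be constant, and they ended by asking which property of the distribution such constancy expresses.

For their three main depths, which are linear in the distribution, the answers can be read from the literature. The cosine distance depth is constant exactly when the mean vanishes. The chord distance depth is constant only at the uniform distribution, by Björck (1956). The ADD is constant exactly under *antipodal symmetry*, that is, invariance under $w\mapsto-w$; see Schneider (1970) and Lyons (2020).

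The ASD is nonlinear in the distribution, and much less is known. On the circle, Liu and Singh (1992) characterized antipodal symmetry by constancy of the ASD. On $\mathcal S^2$, their characterization requires the constant to be $1/8$. Likewise, Wagner and Welzl (2001) imply that a density on $\mathcal S^{q-1}$ whose ASD is identically $2^{-q}$ is antipodally symmetric. Their argument uses the fact that $2^{-q}$ is the largest possible constant, and it says nothing about smaller ones.

The same gap has recently appeared in the Euclidean theory. The sample simplicial depth of Liu (1990) is a U-statistic, which is degenerate at a centre of angular symmetry. Jentsch, Nagy and Wendler (2026) studied the converse in the plane and left it open in higher dimensions. At an interior point of the support, degeneracy means precisely that an associated ASD is constant, with an unspecified value.

We close this gap for $q=3$, with no assumption on the distribution. The idea is that the sum of the depths at two antipodal points is a weighted Radon transform of the squared imbalance between opposite hemispheres. The weights depend on the unknown distribution and may be singular, but we show that the transform is nevertheless injective. The tool is the energy identity of Mukhometov (1977) and Pestov and Sharafutdinov (1988), which comes from integral geometry.

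Section 2 fixes notation. Section 3 states the main results, and Section 4 shows by examples that they are sharp. Section 5 deals with higher dimensions. Section 6 gives two applications, and Section 7 lists what remains open. Proofs are in the appendix.

## 2 Simplicial depths for directional data

Throughout, $W,W_1,W_2,\ldots$ are independent with distribution $H$ on $\mathcal S^{q-1}$, and $U,U_1,U_2$ are independent and uniform. Densities refer to the surface measure $\sigma$. We call $H$ *diffuse* if it gives mass zero to every hyperplane through the origin. We write $\operatorname{cone}(w_1,\ldots,w_m)$ for the set of linear combinations of the $w_i$ with nonnegative coefficients.

**Definition 1 (Angular simplicial depths).** For $m\ge q$ and $\theta\in\mathcal S^{q-1}$, let
$$D_m(\theta,H):=P[\theta\in\operatorname{cone}(W_1,\ldots,W_m)].$$
The ASD is $D:=D_q$.

We also put $p_m(H):=P[0\in\operatorname{conv}(W_1,\ldots,W_m)]$ and define the *imbalance* of $H$ by
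$$b(v)=b_H(v):=E[\operatorname{sign}(v'W)],\qquad v\in\mathcal S^{q-1}.$$
The function $b$ is odd, and it is continuous if $H$ is diffuse. We will use the following classical fact (Schneider, 1970; Rubin, 1999).

**(F)** The transform $\mu\mapsto\int\operatorname{sign}(v'w)\,d\mu(w)$ annihilates spherical harmonics of even degree. It multiplies those of odd degree $\ell$ by a nonzero constant whose modulus is of exact order $\ell^{-q/2}$. In particular, the transform of a finite signed measure $\mu$ vanishes almost everywhere if and only if $\mu$ is even.

The ADD is $D_{\rm arc}(\theta,H):=\pi-E[\arccos(\theta'W)]$. The hyperplane $U^\perp$ separates $\theta$ from $w$ with probability $\arccos(\theta'w)/\pi$, so that
$$D_{\rm arc}(\theta,H)=\frac\pi2\Big(1+E[\operatorname{sign}(\theta'U)\,b_H(U)]\Big).$$
If $H_1$ and $H_2$ have the same ADD, integrating against $H_1-H_2$ gives $E[(b_{H_1}-b_{H_2})^2(U)]=0$. Hence, by (F),
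$$D_{\rm arc}(\cdot,H_1)=D_{\rm arc}(\cdot,H_2)\iff H_1-H_2\text{ is even}.\tag{1}$$

For $q=3$ and $w\ne\pm\theta$, let $N(\theta,w):=(\theta\times w)/\|\theta\times w\|$, a pole of the great circle through $\theta$ and $w$. The next formula adapts the counting argument used to compute planar simplicial depth (Rousseeuw and Ruts, 1996).

**Proposition 1.** *Let $H$ be diffuse on $\mathcal S^2$ and let $m\ge3$. Then $D_m(\cdot,H)$ is continuous and, for every $\theta$,*
$$D_m(\theta,H)+D_m(-\theta,H)=1+p_m(H)-E\big[g_m\big(b(N(\theta,W))\big)\big],\tag{2}$$
*where $g_m(t):=m2^{-m}\{(1+t)^{m-1}+(1-t)^{m-1}\}$. In particular,*
$$D(\theta,H)+D(-\theta,H)=\frac14-\frac34E\big[b^2(N(\theta,W))\big].\tag{3}$$

## 3 Characterization properties

Our main result is the following.

**Theorem 1 (Constant depth).** *Let $H$ be an arbitrary distribution on $\mathcal S^2$ and fix $m\ge3$. The following are equivalent:*

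*(i) $\theta\mapsto D_m(\theta,H)$ is constant;*

*(ii) $\theta\mapsto D_m(\theta,H)+D_m(-\theta,H)$ is constant;*

*(iii) $H$ is diffuse and antipodally symmetric.*

*In particular, a constant ASD on $\mathcal S^2$ must equal $1/8$.*

Condition (ii) separates the ASD sharply from the ADD. The sum of the ADD at two antipodal points equals $\pi$ for every $H$, so it carries no information. For the ASD, the same sum detects every departure from antipodal symmetry.

In view of (2), the key step is to invert an expectation over the great circles through $\theta$.

**Theorem 2 (Uniqueness for random great circles).** *Let $H$ be a distribution on $\mathcal S^2$ without atoms, and let $f:\mathcal S^2\to\mathbb R$ be continuous and even. If*
$$E[f(N(\theta,W))]=0\quad\text{for every }\theta\in\mathcal S^2,$$
*then $f(N(W_1,W_2))=0$ almost surely.*

For uniform $H$, this is the theorem of Funk (1913). For other $H$, the transform is weighted, and Radon transforms with smooth positive weights need not be injective (Boman, 1993). When $H$ has a smooth positive density, our weights are the length elements of a Finsler metric whose geodesics are great circles, as in Busemann's construction. The closest earlier result is therefore the injectivity of the ray transform for simple Finsler metrics; see Ivanov (2013). Our proof uses only the energy identity of the round sphere, which allows it to cover singular $H$.

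By (1), the ADD determines the odd part of $H$ and nothing else. The next result shows how much of the even part is recovered by the ASD. Let
$$Z(H):=\{\theta\in\mathcal S^2: D(\theta,H)+D(-\theta,H)=1/4\}.$$

**Theorem 3 (Joint characterization).** *Let $H_1,H_2$ have densities $h_1,h_2$ on $\mathcal S^2$. They have the same ADD and the same ASD if and only if $h_1-h_2$ is even and vanishes outside $Z(H_1)$, up to null sets.*

Thus the two depths determine $H$ among all distributions with a density whenever $Z(H)$ has zero area. This condition can be checked from the ASD itself. The proof also shows that
$$Z(H)=\{\theta: b_H\text{ vanishes on the great circle }\theta^\perp\cap\mathcal S^2\}.\tag{4}$$
A nonzero real-analytic function vanishes on at most finitely many great circles. Hence the two depths identify every real-analytic density that is not antipodally symmetric.

## 4 Illustrations

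**Example 1.** Let $H_0$ be uniform on the four vertices of a regular tetrahedron inscribed in $\mathcal S^2$. The four spherical faces tile the sphere, so $D(\theta,H_0)=3!/4^3=3/32$ off the six edges. In Theorem 1, constancy therefore cannot be weakened to constancy almost everywhere.

Now spread each atom uniformly over a cap of small radius $r$, and call the result $H_r$. A triangle with two vertices in the same cap stays close to an edge. Hence $D(\theta,H_r)=3/32$ outside a neighbourhood of the edges whose area tends to zero with $r$. So a strongly asymmetric density can have an ASD that is exactly constant on nearly the whole sphere. The antipodes of the vertices are the centres of the faces, so we also have $D(-w,H_r)=3/32$ for every $w$ in the support of $H_r$.

**Example 2.** Take a smooth, odd, nonzero function $b_0$ supported in two small polar caps. By (F), it is the transform of a smooth odd function $a$. For small $t>0$, the function $1/(4\pi)+ta$ is a positive density, and it is not antipodally symmetric. By (4), the corresponding set $Z(H)$ contains a neighbourhood of each pole. Any small even perturbation with integral zero that is supported there leaves both depths unchanged. The exceptional set in Theorem 3 is thus needed even for smooth, positive, asymmetric densities.

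## 5 Higher dimensions

We have not been able to prove Theorem 1 in full for $q\ge4$. The following two cases hold in every dimension.

**Theorem 4 (Constant depth in arbitrary dimension).** *Let $H$ have a density $h$ on $\mathcal S^{q-1}$, $q\ge3$, and let its ASD be constant. Then $H$ is antipodally symmetric under either of the following conditions:*

*(i) for some $\theta$, the direction of the projection of $W$ onto $\theta^\perp$ is antipodally symmetric;*

*(ii) $1/\kappa\le h\le\kappa$ and $|h(w)-h(-w)|\le\eta$ for all $w$, where $\eta>0$ is a constant depending only on $q$ and $\kappa$.*

Condition (i) covers all rotationally symmetric densities.

## 6 Applications

### 6.1 Asymptotic normality of the sample simplicial depth

Let $Y,Y_1,\ldots,Y_n$ be independent and identically distributed in $\mathbb R^3$. The sample simplicial depth $SD_n(x)$ is the proportion of the $\binom n4$ sample tetrahedra that contain $x$. Its expectation is denoted by $SD(x)$. Let $H_x$ be the distribution of $W=(Y-x)/\|Y-x\|$. The point $x$ is a *centre of angular symmetry* if $H_x$ is antipodally symmetric.

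**Corollary 1.** *Assume that $x$ is interior to the support of $Y$ and that every plane through $x$ has probability zero. Then $\sqrt n(SD_n(x)-SD(x))$ is asymptotically normal with mean zero and variance $16\operatorname{Var}[D(-W,H_x)]$. This variance vanishes if and only if $x$ is a centre of angular symmetry.*

This answers the question of Jentsch, Nagy and Wendler (2026) in $\mathbb R^3$, positively at interior points of the support. Without a condition on the support, the answer is negative. Indeed, if $Y$ has a density and $H_x$ is the distribution $H_r$ of Example 1, then $SD(x)=3/32$ and the variance vanishes.

### 6.2 The probability of capturing the origin

Wendel (1962) computed $p_m(H)$ for antipodally symmetric $H$. Wagner and Welzl (2001) showed that, among distributions with a density, these are exactly the maximizers of $p_m$. Theorem 1 shows that, under full support, they are also its only stationary points.

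**Corollary 2.** *Let $m\ge4$, and let $H$ be diffuse with support $\mathcal S^2$. If $H$ is not antipodally symmetric, there is a continuous function $g$ with $E[g(W)]=0$ such that $t\mapsto p_m((1+tg)H)$ has a positive derivative at $t=0$.*

## 7 Discussion

On the sphere of $\mathbb R^3$, the ASD of a diffuse distribution fails to order the points exactly when the ADD does, namely under antipodal symmetry. Away from that case, the two depths carry complementary information, which Theorem 3 describes exactly.

Two questions remain. The first is whether Theorem 1 holds for $q\ge4$. There, the analogue of (3) contains terms of degree at least four in the odd part of $H$, which our argument does not control. The second is whether the ADD can be dropped from Theorem 3. For distributions in a hemisphere, a positive answer would show that planar simplicial depth determines a density.

## Appendix

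We start with three lemmas.

**Lemma 1.** *Let $H$ be diffuse on $\mathcal S^2$ and fix $\theta$. If $|b(N(\theta,W))|$ is almost surely equal to a constant $t_0$, then $b$ vanishes on $\theta^\perp\cap\mathcal S^2$.*

*Proof.* Parametrize this great circle periodically by $v(t)$, $t\in\mathbb R$. The set $T=\{t:|b(v(t))|\ne t_0\}$ is open. If $w\ne\pm\theta$ and $v(t)'w=0$, then $N(\theta,w)=\pm v(t)$. Hence
$$A=\{w:v(t)'w=0\text{ for some }t\in T\}$$
is $H$-null. For $w\notin A$, the sign of $v(t)'w$ is constant on each component of $T$, and so $b(v(t))$ is constant there too. By continuity, a component cannot have an endpoint. The case $T=\mathbb R$ would give $A=\mathcal S^2$, so $T$ is empty. Finally, the odd continuous function $b$ has a zero on the circle, whence $t_0=0$. $\square$

The next two lemmas take place on $SO(3)$ with its Haar probability measure, whose $L^2$ inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $R_j(t)$ be the rotation by the angle $t$ about the $j$th basis vector $e_j$, and put
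$$X_j\varphi(O):=\frac{d}{dt}\varphi(OR_j(t))\Big|_{t=0}.$$
These operators are skew-adjoint and satisfy $[X_1,X_2]=X_3$, $[X_2,X_3]=X_1$ and $[X_3,X_1]=X_2$.

**Lemma 2.** *Let $\varphi$ be smooth on $SO(3)$. Assume that $\varphi(OR_1(\pi))=\varphi(O)$ and $\int_0^{2\pi}\varphi(OR_1(t))\,dt=0$ for all $O$. Then $\|\varphi\|\le\|X_3\varphi\|$.*

*Proof.* Let $u(O)=(2\pi)^{-1}\int_0^{2\pi}t\,\varphi(OR_1(t))\,dt$. Integration by parts gives $X_1u=\varphi$, and clearly $u(OR_1(\pi))=u(O)$. The commutation relations yield
$$\begin{aligned}\langle X_2u,X_3X_1u\rangle&=\|X_1u\|^2+\langle X_3u,X_2X_1u\rangle\\&=\|X_1u\|^2-\|X_3u\|^2-\langle X_1X_3u,X_2u\rangle.\end{aligned}$$
Since $X_2u=X_3X_1u-X_1X_3u$, this is Pestov's identity
$$\|X_3\varphi\|^2-\|\varphi\|^2=\|X_1z\|^2-\|z\|^2,\qquad z:=X_3u.$$
From $R_1(\pi)R_3(t)=R_3(-t)R_1(\pi)$, we get $z(OR_1(\pi))=-z(O)$. The $2\pi$-periodic function $t\mapsto z(OR_1(t))$ therefore has mean zero. Wirtinger's inequality, integrated over $O$, gives $\|X_1z\|\ge\|z\|$. $\square$

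We identify an orthonormal pair $(w,v)$ with the element of $SO(3)$ whose first column is $w$ and whose third column is $v$.

**Lemma 3.** *Let $\psi(w,v)$ be a smooth function of orthonormal pairs that is even in each argument. If $E[\psi(U,N(\theta,U))]=0$ for all $\theta$, then*
$$E\big[\psi(U_1,N(U_1,U_2))\,\psi(U_2,N(U_1,U_2))\big]\le0.$$

*Proof.* Put
$$\varphi(O)=\int_0^\pi\psi(OR_3(s))\sin s\,ds.$$
Evenness means that $\psi$ is invariant under right multiplication by $R_1(\pi)$ and $R_3(\pi)$. The substitution $s\mapsto\pi-s$ then gives $\varphi(OR_1(\pi))=\varphi(O)$.

Let $\theta=Oe_1$. The points $w=OR_1(t)R_3(s)e_1$, with $0\le t<2\pi$ and $0<s<\pi$, describe polar coordinates around $\theta$. The area element is $\sin s\,ds\,dt$, and $N(\theta,w)=OR_1(t)e_3$. Consequently,
$$\int_0^{2\pi}\varphi(OR_1(t))\,dt=4\pi E[\psi(U,N(\theta,U))]=0,$$
so Lemma 2 applies to $\varphi$.

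The same coordinates, centred at $U_1$, show that the expectation in the statement equals $\langle\psi,\varphi\rangle/2$. Two integrations by parts in $s$ give
$$(X_3^2+1)\varphi(O)=\psi(O)+\psi(OR_3(\pi))=2\psi(O).$$
The expectation is therefore $(\|\varphi\|^2-\|X_3\varphi\|^2)/4\le0$. $\square$

*Proof of Proposition 1.* Let $C=\operatorname{cone}(W_1,\ldots,W_m)$ and fix $\theta$. Almost surely, any three of $\theta,W_1,\ldots,W_m$ are linearly independent. Every boundary point of $C$ lies in the span of two generators, so $P[\theta\in\partial C]=0$. Continuity follows by dominated convergence.

Let $A$ be the event that the projections of the $W_i$ onto $\theta^\perp$ have the origin in their convex hull. Almost surely, $0\in\operatorname{conv}(W_1,\ldots,W_m)$ implies $C=\mathbb R^3$. Up to null sets, the events $\{\theta\in C\}$ and $\{-\theta\in C\}$ thus have union $A$ and intersection $\{0\in\operatorname{conv}(W_1,\ldots,W_m)\}$. The left-hand side of (2) is therefore $P[A]+p_m(H)$.

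Count the indices $i$ for which the numbers $N(\theta,W_i)'W_j$, $j\ne i$, all have the same sign. On $A$ there are none. Off $A$, the projections lie in an open half-plane and there are exactly two. Taking expectations gives
$$2(1-P[A])=2E[g_m(b(N(\theta,W)))],$$
which proves (2). Formula (3) follows from $p_3(H)=0$ and $g_3(t)=3(1+t^2)/4$. $\square$

*Proof of Theorem 1.* Clearly (i) implies (ii). Under (iii), $b\equiv0$ and $D_m(\cdot,H)$ is even. Then (2) gives (i), and (3) gives $D\equiv1/8$. It remains to derive (iii) from (ii). We use Theorem 2, which is proved independently below.

We first show that $H$ is diffuse. Let $C=\operatorname{cone}(W_1,\ldots,W_m)$, and consider the proportion of a small cap centred at $\theta$ that is covered by $C$. As the radius shrinks, it tends to $1$ if $\theta$ is interior to $C$ and to $0$ if $\theta\notin C$. If $\theta\in\partial C$, it is at most $1/2$, by the existence of a supporting plane. So the averages of $D_m(\cdot,H)$ over these caps have upper limit at most
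$$D_m(\theta,H)-\tfrac12P[\theta\in\partial C].$$
Adding the same bound at $-\theta$ and using (ii), we obtain $P[\theta\in\partial C]=0$ for every $\theta$.

This excludes atoms. If a great circle had positive mass, then with positive probability $C=\partial C$ would lie in its plane and contain an arc of positive length. By Fubini's theorem, some $\theta$ on the circle would satisfy $P[\theta\in\partial C]>0$. Hence $H$ is diffuse.

By (2), there is now a constant $c$ such that $f=g_m\circ b-c$ satisfies the assumptions of Theorem 2. The function $g_m$ is even and strictly increasing on $[0,1]$, so $|b(N(W_1,W_2))|$ is almost surely constant. By Lemma 1, $b$ vanishes on $\theta^\perp\cap\mathcal S^2$ for $H$-almost every $\theta$. By continuity, this holds for every $\theta$ in the support of $H$.

If $b(v)\ne0$, the plane $v^\perp$ therefore misses the compact support of $H$, and $b$ is constant near $v$. For $t\ne0$, the set $\{b=t\}$ is thus open and closed. It is not the whole sphere, since $b$ is odd, so it is empty. Hence $b\equiv0$, and $H$ is antipodally symmetric by (F). $\square$

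*Proof of Theorem 2.* Since $f$ is even, multiplying $W$ by an independent random sign changes neither the assumption nor the conclusion. We may thus assume that $H$ is antipodally symmetric.

Let $G,G_1,G_2$ be random rotations, independent of each other and of all other variables, with a smooth density $k$ on $SO(3)$. Let $F$ be a random element of $SO(3)$ whose first column has distribution $H$ and which is uniform given that column. Define
$$\psi(O):=E[k(OF')f(Fe_3)].$$
This function is smooth. It is even in each argument, because $FR_j(\pi)$ has the same distribution as $F$ and $f$ is even.

We claim that, for every bounded measurable $\xi$ and every measurable choice of unit vectors $v(w)\perp w$,
$$E[\psi(U,v(U))\,\xi(U)]=E[f(G'v(GW))\,\xi(GW)].\tag{5}$$
To see this, fix $W=x$ and write the right-hand side as an integral of $k(G)f(G'v(Gx))\xi(Gx)$ against Haar measure. Under Haar measure, $Gx$ is uniform. Given $Gx=w$, the rotation $G$ is distributed as $OF'$, where $O$ is the pair $(w,v(w))$ and $F$ is uniform among rotations with first column $x$. For this representation, $G'v(w)=Fe_3$. Integrating over $x$ proves (5).

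Take $v(w)=N(\theta,w)$ and $\xi=1$. Since $G'N(\theta,GW)=N(G'\theta,W)$, the assumption gives
$$E[\psi(U,N(\theta,U))]=E[f(N(G'\theta,W))]=0.$$
So Lemma 3 applies. In its conclusion, use (5) first in $U_1$ with $U_2$ fixed, and then in $U_2$ with $(G_1,W_1)$ fixed. As $\psi$ and $f$ are even, we obtain
$$E[f(G_1'\tilde N)f(G_2'\tilde N)]\le0,\qquad\tilde N:=N(G_1W_1,G_2W_2).$$
Now let the support of $k$ shrink to the identity. Since $W_1\ne\pm W_2$ almost surely and $f$ is continuous, dominated convergence yields $E[f^2(N(W_1,W_2))]\le0$. $\square$

*Proof of Theorem 3.* Identity (4) follows from (3) and Lemma 1. We next compute the odd part of the ASD. Let $s_1,s_2,s_3$ be the signs of the coordinates of $\theta$ in the basis $W_1,W_2,W_3$. Then $D(\pm\theta,H)=E[\prod_i(1\pm s_i)]/8$. With $N=N(W_1,W_2)$, we have $s_3=\operatorname{sign}(\theta'N)\operatorname{sign}(W_3'N)$. By exchangeability,
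$$D(\theta,H)-D(-\theta,H)=\frac34E[\operatorname{sign}(\theta'N)\,b(N)]+\frac14E[s_1s_2s_3].\tag{6}$$
The product $s_1s_2s_3$ is odd in each $W_i$, so the last term depends only on the odd part of $H$.

By (1), we may assume in both directions that $\delta=h_1-h_2$ is even. Then $H_1$ and $H_2$ share the function $b$ and the last term of (6).

Suppose that $\delta$ vanishes outside $Z(H_1)$. By (4), $b(N(w,\tilde w))=0$ whenever $w$ or $\tilde w$ lies in $Z(H_1)$. Hence (3) and (6) take the same values for $H_1$ and $H_2$, and the two ASDs coincide.

Conversely, suppose that they coincide. For $v\in\mathcal S^2$, parametrize $v^\perp\cap\mathcal S^2$ by arc length as $w_t$, and put
$$B_v(g,\tilde g):=\int_0^{2\pi}\!\!\int_0^{2\pi}|\sin(s-t)|\,g(w_s)\tilde g(w_t)\,ds\,dt.$$
If $W$ and $\tilde W$ are independent with densities $g$ and $\tilde g$, then $N(W,\tilde W)$, multiplied by a random sign, has density $B_v(g,\tilde g)$ up to a universal factor. This follows from the polar coordinates in Lemma 3.

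By (6) and (F), the odd function $v\mapsto b(v)\{B_v(h_1,h_1)-B_v(h_2,h_2)\}$ vanishes almost everywhere. With $g=h_1+h_2$, this means that
$$B_v(\delta,g)=0\quad\text{for almost every }v\text{ with }b(v)\ne0.\tag{7}$$
By (3), $\int b^2(N(\theta,w))\delta(w)\,d\sigma(w)=0$ for every $\theta$. Integrating against $\delta(\theta)$ gives
$$\int b^2(v)B_v(\delta,\delta)\,d\sigma(v)=0.\tag{8}$$

We now use the Fourier argument behind Minkowski's inequality for mixed areas. Since
$$|\sin t|=\frac2\pi\Big(1-\sum_{j\ne0}\frac{e^{2ijt}}{4j^2-1}\Big),$$
any $\gamma$ with mean zero on the circle satisfies $B_v(\gamma,\gamma)\le0$, with equality only if its even part vanishes there.

Take $v$ as in (7), with $g$ integrable on the circle. If $g$ vanishes almost everywhere on the circle, so does $\delta$. Otherwise $B_v(g,g)>0$, and we can choose $\lambda$ so that $\gamma=\delta-\lambda g$ has mean zero on the circle. By (7),
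$$B_v(\delta,\delta)=B_v(\gamma,\gamma)-\lambda^2B_v(g,g)\le0.$$
Equality forces $\lambda=0$, and then $\delta=0$ on the circle, because $\delta$ is even.

By (8), it follows that $\delta$ vanishes almost everywhere on $v^\perp\cap\mathcal S^2$ for almost every $v$ with $b(v)\ne0$. If $\theta\notin Z(H_1)$, then $b\ne0$ on an arc of $\theta^\perp\cap\mathcal S^2$. Fubini's theorem on orthonormal pairs $(\theta,v)$ now shows that $\delta=0$ almost everywhere outside $Z(H_1)$. $\square$

*Proof of Theorem 4.* (i) The sum $D(\theta,H)+D(-\theta,H)$ is the probability that the projections of $W_1,\ldots,W_q$ onto $\theta^\perp$ have the origin in their convex hull. Exactly two of the $2^q$ choices of signs for these projections achieve this, so the sum equals $2^{1-q}$. Hence $D\equiv2^{-q}$, and $p_{q+1}(H)=E[D(-W,H)]=2^{-q}$.

Wagner and Welzl (2001) proved that $p_{q+1}\le2^{-q}$ for every absolutely continuous distribution on $\mathbb R^q$, with equality only if each hyperplane through the origin bisects the distribution. Applying this to $W$ times an independent positive radius with a density gives $b\equiv0$. We conclude by (F).

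(ii) Below, $c$ and $C$ denote positive constants depending only on $q$ and $\kappa$, and norms are $L^2$ norms for $\sigma$ or its products. Put $a(w)=h(w)-h(-w)$, and let $S$ be the distribution with the even density $h-a/2$. Let $u$ be the mean-zero solution of $\Delta u=a$ on the sphere. As $a$ is bounded, $u$ belongs to $W^{2,p}$ for all $p<\infty$.

Given $W_1,\ldots,W_{q-1}$, let $N$ be a unit normal to their span. Let $\Phi$ be the integral of $N'\nabla u$ over the spherical simplex that they span. The product $b(N)\Phi$ does not depend on the choice of $N$. Apply the divergence theorem to the simplex spanned by $W_1,\ldots,W_q$. The outward normal on the face opposite $W_q$ is $-\operatorname{sign}(N'W_q)N$. Since $D$ is constant and $a$ is odd,
$$0=\int D(\theta,H)a(\theta)\,d\sigma(\theta)=-qE_H[b(N)\Phi].$$

The $2^{q-1}$ simplices spanned by $\pm W_1,\ldots,\pm W_{q-1}$ tile $N^\perp\cap\mathcal S^{q-1}$. The integral of $N'\nabla u$ over this whole subsphere is $-b(N)$. Averaging over signs gives
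$$E_S[b(N)\Phi]=-2^{1-q}E_S[b^2(N)]\le-c\|b\|^2.$$
The joint densities of $(W_1,\ldots,W_{q-1})$ under $H$ and $S$ differ by at most $C\eta$. Hence
$$c\|b\|^2\le C\eta\,\|b\|\,\|\Phi\|.\tag{9}$$

We claim that $\|\Phi\|\le C\|b\|$. Fix a simplex in an equator, and let $\Lambda(y)$ be the integral over it of the normal derivative of a function $y$. If $y$ is a spherical harmonic of degree $\ell$, only its part that is odd across the equator contributes. That part is a Dirichlet eigenfunction of a hemisphere. By Rellich's inequality (see Hassell and Tao, 2002), its normal derivative has $L^2$ norm at most $C\ell\|y\|$ on the equator. Thus $|\Lambda(y)|\le C\ell\|y\|$.

The harmonics of degree $\ell$ form a space of dimension $d_\ell\asymp\ell^{q-2}$, and the harmonic components of $u$ satisfy $\|u_\ell\|\le\ell^{-2}\|a_\ell\|$. Schur orthogonality on $O(q)$ and (F) give
$$\int_{O(q)}\Lambda(u\circ O)^2\,dO\le C\sum_{\ell\text{ odd}}\frac{\ell^2\|u_\ell\|^2}{d_\ell}\le C\sum_{\ell\text{ odd}}\ell^{-q}\|a_\ell\|^2\le C\|b\|^2.$$
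The bound is uniform in the simplex, so averaging over the simplex proves the claim. For small $\eta$, (9) forces $b\equiv0$, and we conclude by (F). $\square$

*Proof of Corollary 1.* The distribution $H_x$ is diffuse. Given $Y_1$, the probability that $x\in\operatorname{conv}(Y_1,\ldots,Y_4)$ is $D(-W_1,H_x)$. The limit law is then the central limit theorem of Hoeffding (1948). Since $H_x$ has full support and its ASD is continuous, the variance vanishes exactly when the ASD is constant. Theorem 1 completes the proof. $\square$

*Proof of Corollary 2.* Given $W_1=w$, the probability that $0\in\operatorname{conv}(W_1,\ldots,W_m)$ is $D_{m-1}(-w,H)$. Put $g(w)=D_{m-1}(-w,H)-p_m(H)$. This function is continuous and has mean zero, and the derivative in question equals $mE[g^2(W)]$. It is positive, because $g$ is not constant by Theorem 1 and $H$ has full support. $\square$
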